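\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\Ss}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{Im}

\title{Polynomial-Time Edge Localization in the Plane\\ from Quasirandom Subtended Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge localization asks for the bearings between $n$ agents in the plane, given signed subtended angles. Consensus methods need the measured angles to be chained together through shared edges. We give a centralized randomized algorithm that needs no shared edges and assumes instead that the measured triples are sufficiently quasirandom, as $O(n)$ random triples are with high probability. For each fixed $\eta>0$ it runs in polynomial time and recovers all but an $\eta$ fraction of the bearings, up to a common bias, within a constant multiple of the measurement error. This holds for every configuration of distinct points, and a small constant fraction of the measurements may be arbitrarily wrong. The constants depend only on $\eta$. In particular, the number of angles does not grow with the required precision. If no three agents are collinear and no four are concyclic, then $(1/3+\gamma)n\ln n$ independent random measurements with bounded errors suffice with high probability to recover all bearings, for any fixed $\gamma>0$, with an error bound polynomial in the inverse margin of nondegeneracy. The constant $1/3$ is optimal.
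\end{abstract}

\noindent\textbf{Key words:} Localization, Multi-agent systems, Subtended angles, Bearing vectors, Quasirandom hypergraphs

\section{Introduction}

An agent with a camera can measure the angle between two other agents without a compass or a range sensor. Recovering the geometry of a network from such angles is therefore a basic task in localization and formation control. The angles depend nonlinearly on the positions, and the central question is when the resulting equations can be solved without an initial guess.

Oh, Fidan and Ahn \cite{oh} formulated this task as \emph{edge localization}: estimate the bearings, up to a common bias. Each angle is the difference of two bearings, so a consensus protocol succeeds when the angles link all the edges together. Piovan et al.\ \cite{piovan} studied the related estimation of agent orientations. Kennedy et al.\ \cite{kennedy} and Jing et al.\ \cite{jing} obtained spectral and semidefinite solutions when the angles form triangles. Recently, Huang et al.\ \cite{huang} proved global convergence beyond triangulated networks, using the unsigned angles between adjacent edges. More general angle sets are studied in angle rigidity theory \cite{chen,dewar,presenza}, whose rank conditions give local uniqueness. They do not provide a way to find the solution from scratch.

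Some condition on the measurements is needed for that purpose. Angles equal to $\pi$ encode betweenness constraints, so deciding whether an arbitrary angle set is realizable is NP-hard \cite{opatrny}. The condition of linked edges, however, is expensive when the measurements are uncoordinated. Among $o(n^2)$ random angles, almost every one shares no edge with any other, although the network has only $2n$ coordinates.

Recovery from few random measurements is well understood for low-rank matrices under incoherence assumptions \cite{candes}. The closest work in that literature is by Kelner et al.\ \cite{kelner}, who complete most of a low-rank matrix without incoherence by repeatedly reducing a residual. Angles differ in two respects. They are not entries of a low-rank array, and each involves three unknown points. For noisy completion of general arrays of order three there is evidence that efficient algorithms need about $n^{3/2}$ samples \cite{barak}.

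This paper shows that linearly many uncoordinated angles suffice. First, we estimate the residual of any candidate configuration on most triples to constant \emph{relative} accuracy, down to the noise level. Next, we use this estimate in a search with backtracking. For fixed $\eta$ and a sufficiently quasirandom measurement set, the search recovers all but an $\eta$ fraction of the bearings of any planar configuration, within a constant multiple of the noise, in polynomial time (Theorem~\ref{thm:main}). Finally, for configurations with no three agents collinear and no four concyclic, we show that the threshold for recovering all bearings from independent random angles is $\frac13n\ln n$, and that it is attained in polynomial time (Theorem~\ref{thm:sharp}). The algorithms are centralized, and their constants and running-time exponents are very large.

Several ingredients come from elsewhere. Lemma~\ref{lem:product} is a multiplicative form of semialgebraic regularity \cite{fox}, proved with the transform of Barthe and Forster \cite{barthe,forster}. Lemma~\ref{lem:means} adapts max-norm completion on expanders \cite{heiman}, and pair marginals were used for tensor completion in \cite{yu}. Lemma~\ref{lem:fit} follows the blockwise sampling argument of \cite{ggr}. Backtracking is borrowed from noisy binary search \cite{feige}.

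Section 2 collects the tools and states the problem. Section 3 treats residual estimation, and Section 4 gives the localization algorithm. Section 5 applies it to random measurements, and Section 6 concludes.

\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}

Let $\V=\{1,\dots,n\}$ and $\T=\mathbb R/2\pi\mathbb Z$. For $a\in\T$, $|a|\in[0,\pi]$ is its distance from $0$. A \emph{box} is a set $A\times B\times C\subseteq\V^3$. Unless stated otherwise, $\Pp$ and $\E$ refer to independent uniform agents and to any random choices of the algorithm. For a function on $\V^3$, $\|F\|$ is its root mean square. A subscript $\Ss$ indicates the uniform distribution on a nonempty multiset $\Ss$ of triples.

Let $\|F\|_\otimes$ be the least value of $\sum_j|c_j|$ over all real representations
\[
F(u,v,w)=\sum_jc_jf_j(u)g_j(v)h_j(w),\qquad |f_j|,|g_j|,|h_j|\le1 .
\]
This norm is submultiplicative. We say that $F$ has \emph{rank} at most $D$ if it has such a representation with $D$ terms. The \emph{max-norm} of a matrix $M$ is the least value of $\max_{u,w}|x_u||z_w|$ over all factorizations $M(u,w)=\langle x_u,z_w\rangle$. Its balls are defined by semidefinite constraints.

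We use four standard facts.
\begin{enumerate}
\item[(F1)] \cite{barthe,forster,hardt} Consider a finite family of nonzero vectors $x$ in $\mathbb R^d$. Suppose that every subspace of dimension $0<j<d$ contains less than a $j/d$ fraction of them. Then, for some invertible $A$, the unit vectors $Ax/|Ax|$ have second moment matrix $I/d$.
\item[(F2)] (Grothendieck's inequality in dual form; see \cite{heiman}.) A matrix of max-norm $N$, viewed as a function of two of the three coordinates, satisfies $N\le\|M\|_\otimes\le2N$.
\item[(F3)] \cite{dries,vershynin} The fibers of a fixed semialgebraic set form a class of finite VC dimension. For a class of VC dimension $d$ and $k$ independent samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{d/k})$.
\item[(F4)] \cite{bpr,dries} A semialgebraic family of nonempty sets, defined over $\mathbb Q$, has a semialgebraic choice function defined over $\mathbb Q$. For fixed degree and a fixed number of variables, an algebraic point of bounded degree in every sign cell of a list of rational polynomials can be computed in polynomial time. A nonzero real number defined by a fixed first-order formula from $B$-bit rational data has absolute value at least $2^{-O(B)}$.
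\end{enumerate}

\subsection{Problem Statement}

A \emph{configuration} is a list $p=(p_u)_{u\in\V}$ of distinct points of $\mathbb C$. Its bearings and subtended angles are
\[
\theta_p(u,v)=\arg(p_v-p_u),\qquad \alpha_p(u,v,w)=\theta_p(u,w)-\theta_p(u,v),
\]
with values in $\T$ and with $\theta_p(u,u)=0$. In the triple $(u,v,w)$, the agent $u$ is the \emph{observer} and $v,w$ are the \emph{targets}. The data are a multiset $\Ss$ of triples of distinct agents and a measured value $y_t\in\T$ for each $t\in\Ss$.

\begin{definition}[Quasirandom measurement set]
The set $\Ss$ is $\kappa$-quasirandom if $|\Pp_\Ss(B)-\Pp(B)|\le\kappa$ for every box $B$.
\end{definition}

A product of three $\pm1$ functions is a signed sum of eight box indicators. By multilinearity, a $\kappa$-quasirandom set therefore satisfies
\begin{equation}\label{eq:mix}
|\E_\Ss F-\E F|\le8\kappa\|F\|_\otimes .
\end{equation}
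The box $\{(1,1,1)\}$ shows that $n\ge\kappa^{-1/3}$, so $n$ is large whenever $\kappa$ is small.

\begin{assumption}\label{as:data}
The set $\Ss$ is $\kappa$-quasirandom, and $|y_t-\alpha_p(t)|\le\varepsilon$ for all but at most a $\kappa$ fraction of the measurements, where $0<\varepsilon<1$ is given.
\end{assumption}

\begin{problem}[Edge localization with tolerance $\eta$]\label{prob}
Given $\Ss$, $y$ and $\varepsilon$, find a configuration $q$ such that, for some common bias $\beta\in\T$,
\begin{equation}\label{eq:goal}
\Pp\big(|\theta_p(u,v)-\theta_q(u,v)-\beta|>C\varepsilon\big)\le\eta ,
\end{equation}
where $C$ depends only on $\eta$.
\end{problem}

Without assumptions on $p$, exceptional pairs are unavoidable. Two agents that share no measurement may be so close together that their mutual bearing has no visible effect on the data.

Throughout, ``polynomial time'' means polynomial in the input length and $\log(1/\varepsilon)$, with tolerances such as $\eta$ fixed. Computed angles are stored as rational multiples of $\pi$ with $O(\log(2/\varepsilon))$ bits.

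\section{Residual Structure and Residual Estimation}

In this section Assumption~\ref{as:data} holds, $q$ is an arbitrary known configuration with rational coordinates, and $\rho$ is a given number with $\varepsilon/\kappa\le\rho\le1$. The phrase ``for small $\kappa$'' means that $\kappa$ is below a positive bound depending only on the parameters $\xi$ and $k$ of the statement. The bound never depends on $n,p,q$ or $\rho$. Constants in $O(\cdot)$ are absolute.

Put $r=\theta_p-\theta_q$. The \emph{residual} of $q$ is
\begin{equation}\label{eq:res}
R(u,v,w)=\alpha_p(u,v,w)-\alpha_q(u,v,w)=r(u,w)-r(u,v).
\end{equation}
On $\Ss$ we know the noisy values $y-\alpha_q$ of $R$. We want to estimate $R$ on most of $\V^3$ within a small multiple of $|R|+\rho$. The values of $R$ may be spread over so many scales that each scale is seen in far fewer than $n$ measurements. The following embedding lets us treat all scales together.

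For $a\in\T$ define
\[
s(a)=\frac{\sin a}{|a|+\rho},\qquad \ell(a)=\big(\log(|a|+\rho),\,s(a)\big)\in\mathbb R^2 .
\]
Both functions are Lipschitz on $\T$, and almost everywhere
\begin{equation}\label{eq:der}
s'(a)=\frac{\rho}{(|a|+\rho)^2}+O(1),\qquad |\ell'(a)|=O\Big(\frac1{|a|+\rho}\Big).
\end{equation}

\begin{lemma}\label{lem:embed}
There is an explicit set $\Omega\subset\mathbb R^2$ of $O(\log^2(2/\rho))$ vectors of length $O(1)$ such that the unit vectors $\Psi(a)=|\Omega|^{-1/2}(e^{{\rm i}\langle\omega,\ell(a)\rangle})_{\omega\in\Omega}$ satisfy
\begin{gather}
|\Psi(a)-\Psi(b)|=O\big(|a-b|/(|a|+\rho)\big),\label{eq:up}\\
|\Psi(a)-\Psi(b)|<1\ \Longrightarrow\ |a-b|\le(|a|+\rho)/20.\label{eq:down}
\end{gather}
\end{lemma}

\begin{proof}
If $|\ell(a)-\ell(b)|\le\gamma\le1$, then $\big||a|-|b|\big|$ and $|\sin a-\sin b|$ are $O(\gamma)(|a|+\rho)$. The same bound follows for $|\cos a-\cos b|$, and hence for $|a-b|$. Fix an absolute $\gamma$ for which this last bound is at most $(|a|+\rho)/20$.

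Let $\Lambda=O(\log(2/\rho))$ be an integer exceeding the diameter of $\ell(\T)$. Put $J=\lceil2\pi\Lambda/\gamma\rceil$ and $\Omega=\Lambda^{-1}\{-J,\dots,J\}^2$. With $z=\ell(a)-\ell(b)$,
\[
|\Psi(a)-\Psi(b)|^2=2-2\prod_{i=1}^2\frac{\sin\big((2J+1)z_i/(2\Lambda)\big)}{(2J+1)\sin\big(z_i/(2\Lambda)\big)} .
\]
Each factor has absolute value at most $1$, and at most $1/2$ if $|z_i|\ge\gamma/2$. This proves \eqref{eq:down}. The bound \eqref{eq:up} follows from \eqref{eq:der} when $|a-b|\le(|a|+\rho)/2$, and is trivial otherwise.
\end{proof}

\begin{definition}[Feature]
A feature is one of the following functions of $a\in\T$, where $\omega\in\Omega$:
\[
|a|,\quad s(a),\quad \chi(a)=\min\{1,\max\{0,|a|/\rho-3\}\},\quad \cos\langle\omega,\ell(a)\rangle,\quad \sin\langle\omega,\ell(a)\rangle .
\]
\end{definition}

Features are bounded by $\pi$ and are $O(1/\rho)$-Lipschitz. The next two lemmas show that a feature of $R$ has bounded complexity, whatever the geometry of $p$ and $q$.

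\begin{lemma}\label{lem:product}
For every $D$ and $\gamma>0$ there is $N$ with the following property. If $F$ has rank at most $D$, then $\V^3$ can be partitioned into at most $N$ boxes so that, apart from boxes of total probability at most $\gamma$, each box is of one of two kinds:
\begin{enumerate}
\item[(i)] $F$ vanishes on it;
\item[(ii)] $F$ has a constant nonzero sign on it, and $\log|F|$ is within $\gamma$ of a function $f(u)+g(v)+h(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find, in any box, a sub-box of kind (i) or (ii) whose relative size is bounded below in terms of $D$ and $\gamma$. The complement of the sub-box is a disjoint union of at most three boxes, and we repeat the argument on those for a bounded number of rounds.

Write $F=H(x_u,x'_v,x''_w)$, where $H$ is a trilinear form on spaces of dimensions $d_1,d_2,d_3\le D$. We use induction on $d_1+d_2+d_3$. If $H=0$, the whole box is of kind (i). If a proper subspace contains at least a $1/(2D)$ fraction of one of the three families of vectors, restrict to those agents and apply the induction hypothesis.

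Otherwise, discard the zero vectors. More than half of each family remains, and (F1) applies to it. Thus $F$ is a product of three positive functions of one agent and of $\tilde H(\tilde x_u,\tilde x'_v,\tilde x''_w)$, where $\tilde H$ has Frobenius norm $1$ and each family consists of unit vectors with second moment matrix $I/d_i$. The last factor is bounded by $1$ and has mean square $1/(d_1d_2d_3)\ge D^{-3}$. Its square is therefore at least $D^{-3}/2$ on at least a $D^{-3}/2$ fraction of the triples.

The form $\tilde H$ is $1$-Lipschitz in each unit vector. Cut the three spheres into boundedly many cells, of diameter small in terms of $D$ and $\gamma$. The product of cells containing the most of those triples gives a box of kind (ii).
\end{proof}

To group together targets that behave alike, define
\[
\psi(u,v)=\E_x\,s(R(u,x,v)),\qquad d_u(v,v')=|R(u,v,v')|+|\psi(u,v)-\psi(u,v')|,\qquad d=\E_u d_u .
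\]
By \eqref{eq:res}, $d_u$ and $d$ are pseudometrics on $\V$, bounded by $6$. Whenever a partition of $\V$ is given, a random $v'$ is drawn uniformly from the part containing $v$, and likewise $w'$ from the part containing $w$.

\begin{lemma}\label{lem:simple}
For every $\xi>0$ there is $N$ such that the following hold for small $\kappa$.
\begin{enumerate}
\item[(a)] For every feature $\varphi$ there is a function $F$ with $|F|\le\pi$, $\|F\|_\otimes\le N$, $\|\varphi(R)-F\|\le\xi$ and $\|\varphi(y-\alpha_q)-F\|_\Ss\le\xi$.
\item[(b)] There is a partition of $\V$ into at most $N$ parts with $\E\,d(v,v')\le\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be small in terms of $\xi$. The functions $|a|$, $s$ and $\chi$ have total variation $O(1)$. So does $\log(|a|+\rho)$ on $\{|a|\le\rho\}\cup\{|a|\ge\pi/2\}$, and so does $\log(|a|+\rho)-\log|\sin a|$ on the rest of $\T$. Cut $\T$ at $O(1/\gamma)$ points, including $\pm\rho$ and $\pm\pi/2$, into arcs of length at most $\gamma$ on which these functions vary by at most $\gamma$.

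Put
\[
Z=(p_w-p_u)\,\overline{(p_v-p_u)}\;\overline{(q_w-q_u)}\,(q_v-q_u).
\]
Then $Z=0$ only when $u\in\{v,w\}$, and otherwise $R=\arg Z$. The functions $|Z|^2$, $\im Z$ and $\im(e^{-{\rm i}a}Z)$, with $a$ a cut point, have rank $O(1)$. Apply Lemma~\ref{lem:product} to each of them with a sufficiently small parameter, and intersect the partitions. This gives at most $N_0(\gamma)$ boxes. Call a box \emph{good} if it is exceptional for none of the functions and $Z\ne0$ on it. The other boxes have total probability at most $\gamma+2/n\le2\gamma$, and $\Ss$-probability at most $2\gamma+N_0\kappa$.

On a good box the signs of all $\im(e^{-{\rm i}a}Z)$ are constant, so $R$ stays in one closed arc. If that arc lies in $\{\rho\le|a|\le\pi/2\}$, we use
\[
\log|\sin R|=\log|\im Z|-\tfrac12\log|Z|^2 .
\]
In every case, $\log(|R|+\rho)$ is within $O(\gamma)$ of a sum $f(u)+g(v)+h(w)$. Hence, on the box, $\varphi(R)$ is within $O(\gamma)$ of a constant or of the cosine of such a sum. Let $F$ be this approximation on good boxes and $0$ elsewhere. Expanding the cosines gives $\|F\|_\otimes\le4N_0$. Since $\varepsilon\le\kappa\rho$, we have $|\varphi(y-\alpha_q)-\varphi(R)|=O(\kappa)$ on all but a $\kappa$ fraction of $\Ss$. This proves (a).

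For (b), put two agents in the same part if they belong to the third side of exactly the same boxes. There are at most $2^{N_0}$ parts. The triples $(u,x,v)$ and $(u,x,v')$ lie in the same box, which is good with probability at least $1-2\gamma$. In that event their residuals, and the values of $s$ at these residuals, differ by at most $\gamma$. By \eqref{eq:res}, $\E\,d(v,v')=O(\gamma)$.
\end{proof}

These boxes are not known to the algorithm. Their existence nevertheless lets it compute averages over one coordinate.

\begin{lemma}\label{lem:means}
Fix $k$ and $\xi>0$, and let $\kappa$ be small. Given a feature $\varphi$ and a partition of $\V$ into at most $k$ parts, one can compute in polynomial time a function $\hat M$ with
\[
\big\|\hat M-\E_{v'}\varphi(R(u,v',w))\big\|\le\xi .
\]
The same holds for averaging over the first or the third coordinate.
\end{lemma}

\begin{proof}
Take $F$ and $N$ from Lemma~\ref{lem:simple}(a), with accuracy $\xi'$. Consider the functions $M=\sum_I\one_I(v)M_I(u,w)$, where $I$ runs over the parts and each $M_I$ has max-norm at most $N$. Let $\hat M$ minimize $\|\varphi(y-\alpha_q)-M\|_\Ss$ over this class to within $\xi'$. This is a semidefinite program.

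By (F2), the function $M_0=\E_{v'}F(u,v',w)$ belongs to the class. Therefore
\[
\|F-\hat M\|_\Ss\le\|F-M_0\|_\Ss+3\xi' .
\]
Also by (F2), every $M$ in the class has $\|(F-M)^2\|_\otimes\le9k^2N^2$. The function $F-M_0$ is orthogonal to the class, so \eqref{eq:mix} gives
\[
\|\hat M-M_0\|^2=\|F-\hat M\|^2-\|F-M_0\|^2=O(\xi'+k^2N^2\kappa).
\]
Finally, $M_0$ is within $\xi'$ of the required average. Choose $\xi'$ small, and then $\kappa$.
\end{proof}

\begin{lemma}\label{lem:partition}
For every $\xi>0$ there is $k$ such that, for small $\kappa$, a randomized polynomial-time algorithm finds a partition of $\V$ into at most $k$ parts with $\E\,d(v,v')\le\xi$.
\end{lemma}

\begin{proof}
Take the partition of Lemma~\ref{lem:simple}(b), with accuracy $\xi/8$ and at most $N$ parts. Draw $k=\lceil48N/\xi\rceil$ independent uniform centers $c_1,\dots,c_k$. The part containing a uniform agent $v$ has no center with probability at most $N/k$. Otherwise its first center is uniform in that part. Hence $\E\min_jd(v,c_j)\le\xi/8+6N/k\le\xi/4$.

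Lemma~\ref{lem:means}, with the one-part partition, estimates both $\E_u|R|$ and $\psi$. We thus obtain $\hat d$ whose mean absolute error over all pairs is at most $\xi/(8k)$. Assign $v$ to a center $c(v)$ minimizing $\hat d(v,\cdot)$. Then
\[
\E\,d(v,c(v))\le\xi/4+2\sum_j\E|\hat d(v,c_j)-d(v,c_j)|\le\xi/2 .
\]
For the resulting partition, $v'$ is uniform and $c(v')=c(v)$. The triangle inequality completes the proof.
\end{proof}

We can now estimate the residual. The main point is that, for most triples, at least one target can be replaced by a random member of its part with little relative change in $R$.

\begin{lemma}[Residual estimation]\label{lem:relative}
For every $\xi>0$ and small $\kappa$, a randomized polynomial-time algorithm computes $\hat R:\V^3\to\T$ with
\[
\Pp\big(|\hat R-R|>(|R|+\rho)/20\big)\le\xi .
\]
\end{lemma}

\begin{proof}
Let $\delta$ be small in terms of $\xi$, and compute a partition with $\E\,d(v,v')\le\delta^6$ by Lemma~\ref{lem:partition}. Put
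\[
M_1=\E_{v'}\Psi(R(u,v',w)),\qquad M_2=\E_{w'}\Psi(R(u,v,w')),\qquad \sigma_i=1-|M_i|^2 .
\]
Thus $M_i$ is a conditional mean of the unit vector $\Psi(R)$, and $\sigma_i$ is the corresponding conditional variance. We first prove
\begin{equation}\label{eq:var}
\E\min(\sigma_1,\sigma_2)=O(\delta^2).
\end{equation}

Fix $u$, write $r(v)$ for $r(u,v)$, and set $\mu=\delta^4$. Define
\[
b(v)=\max\{|r(x)-r(v)|:x\in\V,\ d_u(v,x)\le\mu\}\le\mu ,
\]
and call one maximizer the \emph{witness} of $v$. Call $(v,w)$ \emph{crowded} if
\[
\min(b(v),b(w))>\delta\big(|r(w)-r(v)|+\rho\big).
\]
We claim that crowded pairs have probability $O(\delta^2)$. By symmetry it suffices to fix $v$ and count those with $b(w)\ge b(v)=:b$. If there are any, then $b>\delta\rho$, and their values $r(w)$ are covered by $O(1/\delta)$ arcs of length $b$.

Consider one of these arcs, and the counted agents in it whose witnesses lie counterclockwise from them. Let $w_0$ be the first in counterclockwise order, and let $w_1$ be its witness. The short arc $\Gamma$ from $r(w_0)$ to $r(w_1)$ has length between $b$ and $\mu$, so it contains the values of all these agents. By \eqref{eq:der},
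\[
\mu\ge\psi(u,w_1)-\psi(u,w_0)=\E_x\int_\Gamma\frac{\rho\,dz}{(|z-r(x)|+\rho)^2}+O(\mu).
\]
When $r(x)\in\Gamma$, the integral is at least $b/(b+2\rho)\ge\delta/3$. Hence $\Pp_x(r(x)\in\Gamma)=O(\mu/\delta)$. Clockwise witnesses are treated in the same way. Summing over the arcs gives $O(\mu/\delta^2)=O(\delta^2)$, as claimed.

Suppose that $(v,w)$ is not crowded, say $b(v)\le\delta(|R|+\rho)$. By \eqref{eq:res} and \eqref{eq:up},
\[
\sigma_1\le\E_{v'}|\Psi(R(u,v',w))-\Psi(R(u,v,w))|^2\le O(\delta^2)+4\,\Pp_{v'}(d_u(v,v')>\mu).
\]
The last probability has expectation at most $\delta^6/\mu=\delta^2$. The other case bounds $\sigma_2$ in the same way, and \eqref{eq:var} follows.

Apply Lemma~\ref{lem:means} to the real and imaginary parts of each $e^{{\rm i}\langle\omega,\ell\rangle}$. This gives estimates with $\E|\hat M_i-M_i|^2\le\delta^4$. The bound on $\kappa$ does not depend on $|\Omega|$, since this squared error is an average over $\omega$. For each triple, select the index $i$ with the larger $|\hat M_i|$. Outside an event of probability $O(\delta)$, both estimation errors are at most $\delta$ and $\min(\sigma_1,\sigma_2)\le\delta$. The selected index then has $\sigma_i\le5\delta$. For each fixed $i$, Markov's inequality, applied conditionally, gives
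\[
\Pp\big(\sigma_i\le5\delta,\ |\Psi(R)-M_i|>1/4\big)\le80\delta .
\]
So, with probability $1-O(\delta)$, the selected estimate is within $1/3$ of $\Psi(R)$.

By \eqref{eq:up}, a grid of $O(\log(2/\rho))$ angles, with spacing a small multiple of $|a|+\rho$, is mapped to a $1/10$-net of $\Psi(\T)$. Let $\hat R$ be the grid point whose image is closest to the selected estimate. With probability $1-O(\delta)$ we have $|\Psi(\hat R)-\Psi(R)|\le2/3+1/10<1$, and \eqref{eq:down} applies.
\end{proof}

\section{Edge Localization via Residual Estimation}

Lemma~\ref{lem:relative} improves the predicted angles of a configuration. To apply it again, we must turn the improved predictions back into a configuration. This is possible because predictions are now available for all triples.

\begin{lemma}[Fitting a table]\label{lem:fit}
Fix $\zeta>0$ and let $n$ be sufficiently large in terms of $\zeta$. Given a center $c_t\in\T$ and a radius $\varrho_t>0$ for every $t\in\V^3$, one can compute in polynomial time a rational configuration $q$ such that, for every configuration $p$,
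\[
\Pp(|\alpha_q(t)-c_t|>2\varrho_t)\le\Pp(|\alpha_p(t)-c_t|>\varrho_t)+\zeta .
\]
\end{lemma}

\begin{proof}
If $2\varrho_t\ge\pi$, put $J_t=\T$. Otherwise choose an open arc $J_t$, bounded by directions of rational vectors, that lies between the closed arcs of radii $\varrho_t$ and $2\varrho_t$ about $c_t$. Split $\V$ into $b=\lceil12/\zeta\rceil$ blocks of size at most $2n/b$. A placement of the agents, possibly with coincidences, \emph{satisfies} $t$ if the three agents lie in different blocks, neither target is placed at the observer, and the angle lies in $J_t$. The block condition excludes at most a $\zeta/2$ fraction of the triples.

We first show that a nearly optimal placement has a short description. Start from $p$ and process the blocks in order. For $u$ in the current block, let $G_u(x;v,w)$ count the satisfied triples among $(u,v,w)$, $(v,u,w)$ and $(v,w,u)$ when $u$ is moved to $x\in\mathbb C$. Draw one list of $k$ independent uniform pairs $(v,w)$, and move each $u$ in the block to a maximizer of the average of $G_u$ over the list.

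By (F3), the expected decrease of $\E_{v,w}G_u$ is $O(k^{-1/2})$. A satisfied triple contains at most one agent of the block, so the effects of these moves add. For some choice of the $b$ lists, the satisfied fraction thus decreases by $O(k^{-1/2})$ in total. Fix $k$ so that this is at most $\zeta/2$.

By (F4), the maximizer can be selected by a fixed semialgebraic rule, as a function of the $2k$ listed positions and the $3k$ relevant arcs. The final placement is then determined by the lists and by a vector $z\in\mathbb R^{4kb}$, which records the positions of the listed agents when their list was used.

The algorithm tries all $n^{2kb}$ choices of lists. For each choice, the same rule defines a placement for every $z$. By quantifier elimination, whether it satisfies a given triple depends on the signs of boundedly many polynomials in $z$, of bounded degree and polynomial bit size. Use (F4) to test a point in every sign cell of all these polynomials, and keep the best placement.

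Its coordinates are algebraic numbers of bounded degree and polynomial bit size. Satisfying a triple is an open condition on three points. By the last part of (F4), we may therefore round to distinct rational points with polynomially many bits and lose no satisfied triple.
\end{proof}

Both fitting and estimation fail on a small fraction of the triples. There are on the order of $\log(1/\varepsilon)$ rounds, so these failures must not be allowed to accumulate. We keep a separate precision level for each triple and let it move backward.

\medskip
\noindent\textbf{Localization procedure.} Let $\rho_j=\pi2^{-j}$ and $\rho=\rho_L$. Every triple carries a center $c$ and a level $j\in\{0,\dots,L\}$, both initially $0$. Repeat the following steps $\lceil L/\zeta\rceil$ times.
\begin{enumerate}
\item Apply Lemma~\ref{lem:fit} to the centers $c$ and radii $\rho_j$. Record the configuration $q$.
\item Apply Lemma~\ref{lem:relative} to $q$, with $\xi=\zeta$ and fresh random choices. Compute $\hat\alpha$ within $\rho/20$ of $\alpha_q+\hat R$.
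\item For each triple, test whether $|\hat\alpha-c|\le2\rho_j$ and $|\hat R|\le4\rho_j$. If so, \emph{advance}: replace $(c,j)$ by $(\hat\alpha,\min(j+1,L))$. Otherwise \emph{retreat}: replace $j$ by $j-1$.
\end{enumerate}
The test always passes at level $0$, so levels stay nonnegative. Every round uses the same measurements. This is legitimate because Section 3 applies to every $q$, including one that depends on the data.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there are $\kappa>0$, $C<\infty$ and a randomized polynomial-time algorithm with the following property. For every planar configuration $p$ and all data satisfying Assumption~\ref{as:data}, the algorithm returns a configuration $q$ that satisfies \eqref{eq:goal} with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Let $\zeta=\eta/152$, choose $\kappa$ small enough for the preceding lemmas, and put $C=16/\kappa$. If $\varepsilon>\kappa/2$, then $C\varepsilon>\pi$ and there is nothing to prove. Otherwise choose $L$ with $\varepsilon/\kappa\le\rho_L<2\varepsilon/\kappa$, and run the procedure.

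For a triple with state $(c,j)$, let $f$ be the least nonnegative integer with $|\alpha_p-c|\le2^f\rho_j$, and define the potential
\[
\Phi=j-4f .
\]
It starts at $0$ and never exceeds $L$. In a given round, before step 3, call the triple
\begin{itemize}
\item \emph{wrong} if $f>0$;
\item \emph{unfinished} if $f>0$ or $j<L$;
\item \emph{missed} if $|\alpha_q-c|>2\rho_j$;
\item \emph{misread} if $|\hat R-R|>(|R|+\rho)/20$.
\end{itemize}
We claim that step 3 changes the potential by
\begin{equation}\label{eq:pot}
\Delta\Phi\ge\one_{\rm unfinished}+2\cdot\one_{\rm wrong}-2\cdot\one_{\rm missed}-15\cdot\one_{\rm misread}.
\end{equation}

A retreat changes $\Phi$ by $3$ if the triple is wrong, and by $-1$ otherwise. An advance moves $c$ by at most $2\rho_j$ and at most halves the radius, so it raises $f$ by at most $3$. Thus $\Delta\Phi\ge-12$ always, which proves \eqref{eq:pot} for misread triples.

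Now let the triple not be misread. If it advances, then $|\hat R|\le4\rho_j$ gives $|R|\le5\rho_j$. Hence $|\hat\alpha-\alpha_p|\le7\rho_j/20$, and the new value of $f$ is $0$. So a wrong triple gains at least $3$, whichever move it makes, and a triple that is not wrong loses at most $1$. This proves \eqref{eq:pot} for wrong triples and for missed triples.

If the triple is neither wrong nor missed, then $|R|\le3\rho_j$. It follows that $|\hat R|\le4\rho_j$ and $|\hat\alpha-c|\le5\rho_j/4$, so the triple advances. It gains $1$ if it is unfinished and $0$ otherwise. This completes the proof of \eqref{eq:pot}.

Lemma~\ref{lem:fit} gives $\Pp({\rm missed})\le\Pp({\rm wrong})+\zeta$, and Lemma~\ref{lem:relative} gives $\Pp({\rm misread})\le\zeta$. Taking expectations in \eqref{eq:pot}, we obtain
\[
\E\,\Delta\Phi\ge\Pp({\rm unfinished})-17\zeta .
\]
Sum over the $\lceil L/\zeta\rceil$ rounds. Since $\Phi\le L$, the average of $\Pp({\rm unfinished})$ over the rounds is at most $18\zeta$. The average of $\Pp({\rm missed})$ is then at most $19\zeta$.

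A triple that is neither unfinished nor missed has $|R|\le3\rho$, and so $\chi(R)=0$. By Markov's inequality, with probability at least $1/2$ some recorded configuration has mean value of $\chi(R)$ at most $74\zeta$. Run the procedure $n$ times independently. Estimate this mean within $\zeta$ for every recorded configuration by Lemma~\ref{lem:means}, and return the one with the smallest estimate. With probability at least $1-2^{-n}$, it has $|R|\ge4\rho$ on at most a $76\zeta$ fraction of the triples.

Fix such a $q$. The function $r$ is symmetric, so
\[
r(u,v)-r(x,z)=R(v,x,u)+R(x,z,v).
\]
This exceeds $8\rho$ in absolute value for at most a $152\zeta=\eta$ fraction of the quadruples. For some pair $(x,z)$ the same bound holds over $(u,v)$. Take $\beta=r(x,z)$. Since $8\rho\le C\varepsilon$, we obtain \eqref{eq:goal}.
\end{proof}

\section{Results for Random Measurements}

Let $\Ss$ now consist of $m$ independent uniform triples of distinct agents. Two such triples share an observer--target edge with probability $O(n^{-2})$. For $m=o(n^2)$, almost all measurements are therefore isolated, and consensus along shared edges cannot propagate. Quasirandomness sets in much earlier.

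\begin{corollary}\label{cor}
Fix $\eta>0$ and let $\kappa$ be as in Theorem~\ref{thm:main}. If $n\ge6/\kappa$ and $m\ge6n/\kappa^2$, then $\Ss$ is $\kappa$-quasirandom with probability at least $1-2(8/e^3)^n$. In that event Theorem~\ref{thm:main} applies to this one set $\Ss$ for every configuration and every $\varepsilon$.
\end{corollary}

\begin{proof}
Requiring distinct agents changes the probability of a box by at most $3/n\le\kappa/2$. By Hoeffding's inequality, its empirical probability deviates by more than $\kappa/2$ with probability at most $2e^{-m\kappa^2/2}$. There are at most $8^n$ boxes.
\end{proof}

The linear order is optimal, since fewer than $n/6$ measurements leave half of the agents unmentioned. To recover every bearing, we quantify general position.

\begin{definition}[Margin]
A configuration has margin $\tau\in(0,1/2]$ if, for all distinct $u,u',v,w$,
\[
|\sin\alpha_p(u,v,w)|\ge\tau,\qquad |\sin(\alpha_p(u,v,w)-\alpha_p(u',v,w))|\ge\tau .
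\]
\end{definition}

A positive margin exists exactly when no three agents are collinear and no four are concyclic. In the next theorem the number of measurements does not depend on the margin, which may be exponentially small in $n$.

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$, and let $p$ have margin $\tau$. Suppose that the $m$ measurements $(t,y_t)$ are independent, each $t$ is a uniform triple of distinct agents, and $|y_t-\alpha_p(t)|\le\varepsilon$.
\begin{enumerate}
\item[(a)] If $m\ge(1/3+\gamma)n\ln n$, a randomized algorithm, given the data, $\varepsilon$ and $\tau$, recovers all bearings up to a common bias within $C_\gamma\tau^{-c}\varepsilon$, with probability $1-o(1)$. Here $c$ is absolute, and $o(1)$ depends only on $n$ and $\gamma$. The time is polynomial in the input length, $\log(1/\varepsilon)$ and $\log(1/\tau)$.
\item[(b)] If $m\le(1/3-\gamma)n\ln n$, then with probability $1-o(1)$ some agent occurs in no measurement, so its bearings are undetermined.
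\end{enumerate}
\end{theorem}

\begin{proof}
For (b), the expected number of such agents is $n(1-3/n)^m\to\infty$. Their indicators are negatively correlated in pairs, so Chebyshev's inequality applies.

For (a), scale $p$ to have diameter $1$. By the law of sines, all distances are at least $\tau^2$. Write $X\preceq Y$ if $X\le C'\tau^{-c'}Y$, with $c'$ absolute and $C'$ depending only on $\gamma$. We may assume that $\varepsilon$ is below any fixed bound of the form $\tau^{c'}/C'$, since otherwise the claim is trivial.

\emph{First stage.} Let $\eta$ be small in terms of $\gamma$. Apply Theorem~\ref{thm:main} to the first $\lceil6n/\kappa^2\rceil$ measurements. By Corollary~\ref{cor}, with probability $1-o(1)$ we obtain $q$ satisfying \eqref{eq:goal}. By averaging, there is a nonexceptional pair of distinct agents $(u_0,v_0)$ such that $(u_0,u)$ and $(v_0,u)$ are nonexceptional for all $u$ in a set $G$ of size at least $(1-3\eta)n$. For the analysis, apply an orientation-preserving similarity to $q$ so that it agrees with $p$ at $u_0$ and $v_0$. Intersecting the two rays from these agents gives $|q_u-p_u|\preceq\varepsilon$ for $u\in G$.

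\emph{Second stage.} Use $\lceil(1/3+\gamma/2)n\ln n\rceil$ further measurements, which are independent of $G$. A measurement containing $u$ is \emph{clean for $u$} if its other two agents lie in $G$. There is a tolerance $\delta=C'\tau^{-c'}\varepsilon$ such that all these measurements hold within $\delta$ when $u$ is placed at $p_u$ and the other agents are placed according to $q$. About each measured value choose an open arc, bounded by rational directions, between the closed arcs of radii $\delta$ and $2\delta$.

For each $u$ separately, keep the other agents at $q$ and use (F4) to find a position $x_u$ that puts as many of its angles as possible in their arcs. This optimization is invariant under the similarity above and does not require $G$. We show that $|x_u-p_u|\preceq\varepsilon$ for all $u$, which proves (a).

The number of clean measurements for $u$ is binomial, with mean between $(1+\gamma)\ln n$ and $3\ln n$. For a small constant $a=a(\gamma)>0$, the Chernoff bound shows that it is below $a\ln n$ with probability at most
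\[
n^{-1-\gamma}(3e/a)^{a\ln n}\le n^{-1-\gamma/2}.
\]
The number of other measurements containing $u$ has mean at most $21\eta\ln n$. It exceeds $(a/2)\ln n$ with probability at most $(42e\eta/a)^{(a/2)\ln n}\le n^{-2}$, if $\eta$ is small enough. Thus, with probability $1-o(1)$, every $x_u$ satisfies at least $(a/2)\ln n\ge6$ clean measurements within $2\delta$. Either $u$ is a target in three of them, or it is the observer in four.

\emph{Three target measurements.} The probability that some observer--target pair occurs three times is $O(\ln^3n/n)$. So we may assume that two of the measurements have different observers $o$ and $o'$. The point $x_u$ lies on rays from $q_o$ and $q_{o'}$ whose directions differ from those of $p_u-p_o$ and $p_u-p_{o'}$ by $\preceq\varepsilon$. The angle between the true directions has sine at least $\tau$ in absolute value. Hence $|x_u-p_u|\preceq\varepsilon$.

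\emph{Four observer measurements.} Move the origin to $p_u$. In $\mathbb R\times\mathbb C=\mathbb R^3$, put $Y_v=(1,1/p_v)$ and $X(x)=(|x|^2,\bar x)$. Direct expansion gives
\begin{equation}\label{eq:circle}
\Big|\im\Big(e^{-{\rm i}\alpha_p(u,v,w)}(p_w-x)\overline{(p_v-x)}\Big)\Big|=|p_v|\,|p_w|\,|\langle Y_v\times Y_w,X(x)\rangle| .
\end{equation}
In a satisfied clean measurement, $x_u$ sees $q_v$ and $q_w$ under an angle with $|\sin|\ge\tau/2$, so $|x_u|\preceq1$. Then \eqref{eq:circle} gives $|\langle Y_v\times Y_w,X(x_u)\rangle|\preceq\varepsilon$. It suffices to show that three of the four vectors $Y_v\times Y_w$ form a matrix whose inverse has norm $\preceq1$. For then $|x_u|\le|X(x_u)|\preceq\varepsilon$.

We have $|Y_v|\le2\tau^{-2}$. Taking $x=p_z$ in \eqref{eq:circle} and using the margin gives
\begin{equation}\label{eq:det}
|\det(Y_v,Y_w,Y_z)|\ge\tau^5\qquad\text{for distinct }v,w,z\ne u .
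\end{equation}
Fix a unit vector $\nu$ and a large absolute constant $K$. At most one $v$ has $|\nu\times Y_v|\le\tau^K$, since two such vectors would be too close to parallel for \eqref{eq:det}. For any other $v$, at most one $w\ne v$ has $|\det(\nu,Y_v,Y_w)|\le\tau^{2K}$. Indeed, two such vectors would lie within $\tau^K$ of the plane spanned by $\nu$ and $Y_v$, again contradicting \eqref{eq:det}. So a random pair of targets has $|\langle Y_v\times Y_w,\nu\rangle|\le\tau^{2K}$ with probability $O(1/n)$.

Expose four independent pairs of targets in order. Accept a vector $Y_v\times Y_w$ if its distance from the span of those already accepted exceeds $\tau^{2K}$. While fewer than three are accepted, each is rejected with probability $O(1/n)$, as is seen by taking $\nu$ orthogonal to that span. Hence three are accepted, except with probability $O(n^{-2})$. Their determinant is at least $\tau^{6K}$ in absolute value, which gives the required bound on the inverse.

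The expected number of sets of four measurements with a common observer is $O(n\ln^4n)$. With probability $1-o(1)$, the bound therefore holds for all such sets at once.
\end{proof}

\section{Conclusion}

Efficient edge localization in the plane does not require the measured angles to share edges. For fixed $\eta$, a sufficiently quasirandom set of $O(n)$ signed angles gives all but an $\eta$ fraction of the bearings of any configuration in polynomial time, with error proportional to the noise. For configurations with a positive margin, independent random angles give all bearings as soon as their number passes the threshold $\frac13n\ln n$ by a fixed factor.

The procedure establishes tractability and is not practical as it stands. Whether a distributed estimator can achieve the same guarantees remains open. The three dimensional case also remains open, because the proof of Lemma~\ref{lem:relative} uses the fact that a planar angle is a difference of two bearings.

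\begin{thebibliography}{99}\small
\bibitem{oh} K.-H. Oh, B. Fidan and H.-S. Ahn. Edge localization in two dimensional space via orientation estimation. arXiv preprint, October 2019.
\bibitem{piovan} G. Piovan, I. Shames, B. Fidan, F. Bullo and B. D. O. Anderson. On frame and orientation localization for relative sensing networks. \emph{Automatica} 49, 2013.
\bibitem{kennedy} R. Kennedy, K. Daniilidis, O. Naroditsky and C. J. Taylor. Identifying maximal rigid components in bearing-based localization. \emph{IROS}, 2012.
\bibitem{jing} G. Jing, C. Wan and R. Dai. Angle-based sensor network localization. \emph{IEEE Trans. Automat. Control} 67, 2022.
\bibitem{huang} J. Huang, G. Jing, K. Zhao and Y. Song. Equivalent graphical conditions for angle rigidity and angle-based network localization. arXiv:2611.02764.
\bibitem{chen} L. Chen, M. Cao and C. Li. Angle rigidity and its usage to stabilize multiagent formations in 2-D. \emph{IEEE Trans. Automat. Control} 66, 2021.
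\bibitem{dewar} S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam and D. Urizar. Angular constraints on planar frameworks. arXiv:2403.16145.
\bibitem{presenza} J. F. Presenza, L. J. Colombo, I. Mas and J. I. Giribet. Multi-robot bearing-based pose estimation via angle rigidity. arXiv:2606.03931.
\bibitem{opatrny} J. Opatrny. Total ordering problem. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{candes} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem{barak} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{fox} J. Fox, J. Pach and A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. \emph{SIAM J. Comput.} 45, 2016.
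\bibitem{barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{heiman} E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45, 2014.
\bibitem{yu} C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 6, 2022.
\bibitem{ggr} O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM} 45, 1998.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{hardt} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
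\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.
\end{thebibliography}

\end{document}
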